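\documentclass[10pt,a4paper,reqno]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,fullpage}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\ep}{\varepsilon}
\newcommand{\Efin}{\mathrm{End}_{\mathrm{fin}}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\spec}{spec}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Leb}{Leb}
\DeclareMathOperator{\Var}{Var}
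\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\begin{document}
\title{Nested matrix models for cyclic monotone and monotone independences:\\ partial traces and all eigenvalues}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Collins, Leid and Sakuma showed that one tensor model carries both the monotone and the cyclic monotone product of two algebras. We extend their structure theorem to finitely many unital $*$-algebras with faithful states. For matrix algebras, we compare the tensor model with independently Haar-rotated matrices placed in nested corners of sizes $n_1\leq\dots\leq n_k$. When $\ep=\max_j\sqrt{n_j/n_{j+1}}$ is small, the partial traces of this random model interpolate between the two products. Moreover, the cyclic monotone distribution of any self-adjoint polynomial, which is a signed measure, gives all $n_k$ ordered eigenvalues of the random model up to an error of order $\ep$. The matrices need only be bounded in norm, and the constant depends only on this bound, on $k$ and on the polynomial. The order $\ep$ cannot be improved in general.
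\end{abstract}

\section{Introduction}

Monotone independence \cite{Muraki} is one of the basic independences of noncommutative probability. Its tracial relative, cyclic monotone independence, was introduced by Collins, Hasebe and Sakuma \cite{CHS}, following computations of Shlyakhtenko \cite{Shl}, to describe how matrices of small rank interact with randomly rotated matrices. Collins, Leid and Sakuma \cite{CLS} explained the resemblance between the two notions. For two algebras, they identified a quotient of the ideal generated by the first one with a tensor product, on which the two independences correspond to a trace and to a matrix coefficient. They deduced a nonrandom matrix model for the moments of polynomials in this ideal. They also recovered both independences from the random model of \cite{CHS} by exchanging two limits of partial traces.

Arizmendi, Hasebe and Lehner \cite{AHL} then defined cyclic monotone independence for any number of algebras and realized it on a tensor product. They pointed out that the random model involves only two families, and that its relation with their operator model is not fully understood. C\'ebron, Dahlqvist and Gabriel \cite{CDG}, and Fujie and Hasebe \cite{FH}, placed the case of a pair within freeness of type B and its variants. For monotone independence alone, there are the block models of Lenczewski \cite{Len} and the models of Gilliers and Jekel \cite{GJ}. The latter allow any number of algebras and include nested corners of sizes $N,N^2,\dots,N^k$, observed through a vector state.

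These independence results concern moments. On the side of eigenvalues, polynomials in the ideal are treated in \cite{CHS,AC}, and fluctuations at fixed rank in \cite{CFHLS}. Other polynomials have a bulk as well as outliers. Under convergence assumptions on the spectra, the outliers caused by finitely many spikes were found by Benaych-Georges and Nadakuditi \cite{BGN} for sums and products, and by Belinschi, Bercovici and Capitaine \cite{BBC} for polynomials. Huang \cite{Huang} allowed rank $o(N)$ for sums and products, under a separation condition. The idea that a signed measure records the outliers is due to Shlyakhtenko \cite{Shl}, and outliers of sums were derived from asymptotic independence in \cite{CDG}.

The aim of this paper is to extend the unified model of \cite{CLS} from two algebras to $k$ algebras, from the ideal to all polynomials, and from moments to individual eigenvalues. We rotate arbitrary contractions of sizes $n_1\leq\dots\leq n_k$ independently and place them in nested corners. For a self-adjoint polynomial $P$, we define numbers $\gamma_1\geq\dots\geq\gamma_{n_k}$ by rearranging the distribution function of its cyclic monotone distribution. Our main result is that the ordered eigenvalues $\lambda_i$ of $P$ in the random model satisfy
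\[
\Big(\E\max_{1\leq i\leq n_k}|\lambda_i-\gamma_i|^2\Big)^{1/2}\leq C\max_{j<k}\sqrt{n_j/n_{j+1}},
\]
where $C$ depends only on $k$ and on the polynomial. No limiting distribution, spectral gap or separation is assumed. For $k=2$, this locates the bulk and the outliers of every self-adjoint polynomial in rotated matrices of size $N$ and perturbations of rank $r$, with error $O(\sqrt{r/N})$.

Section~\ref{sec2} contains the definitions and the structure theorem for $k$ algebras (Theorem~\ref{thm-abstract}). In Section~\ref{sec3} we introduce the random model, compute its partial traces (Theorem~\ref{thm-traces}) and prove the result on eigenvalues (Theorem~\ref{thm-main}). We end with examples and with the optimality of the rate.

\section{Notation and abstract result}\label{sec2}

Let $k\geq2$, and let $\cA_1,\dots,\cA_k$ be $*$-algebras with units $1_1,\dots,1_k$. For $j\geq2$, let $\tau_j$ be a faithful state on $\cA_j$. We denote by $\cF$ the free product of the $\cA_j$, without identification of the units. An element of $\cA_j$ is a \emph{letter of level $j$}, and a \emph{word} is a product of letters.

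\begin{defn}
Let $\varphi$ be a linear functional on $\cF$. Consider words of length at least two in which neighbouring letters have different levels. A \emph{peak} is a letter whose level exceeds those of its neighbours.
\begin{enumerate}[\rm(1)]
\item The algebras are \emph{monotonically independent} for $\varphi$ if the value of $\varphi$ on such a word is unchanged when a peak $b\in\cA_j$ is replaced by the scalar $\tau_j(b)$.
\item They are \emph{cyclically monotonically independent} for $\varphi$ if the same holds when the first and last letters are also regarded as neighbours.
\end{enumerate}
\end{defn}

These are the two factorization rules of \cite[Definition 7.2]{AHL}. They suggest dividing $\cF$ by the $*$-ideal $\cJ$ generated by
\begin{equation}\label{relations}
1_ja-a,\qquad a1_j-a,\qquad aba'-\tau_j(b)aa',
\end{equation}
where $b$ has level $j$ and $a,a'$ are letters of levels less than $j$. Let $\cV_j\subset\cF/\cJ$ be the span of the words
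\begin{equation}\label{valley}
b_k\cdots b_{j+1}\,a\,b'_{j+1}\cdots b'_k,\qquad a\in\cA_j,\quad b_l,b_l'\in\cA_l.
\end{equation}

Next we recall the usual tensor representation of the monotone product \cite{AGO,AHL}. For $j\geq2$, let $\cH_j$ be $\cA_j$ with the inner product $\tau_j(a^*b)$. The algebra $\cA_j$ acts on it by left multiplication, and $p_j$ denotes the orthogonal projection onto $\C1_j$. Put $\cH_{>j}=\cH_{j+1}\otimes\dots\otimes\cH_k$ and $\cH_{>k}=\C$. We define a $*$-homomorphism $\chi_j$ from $\cF$ to the tensor product of $\cA_j$ with the adjointable operators on $\cH_{>j}$. On a letter $a$ of level $l$, it is
\[
\chi_j(a)=\begin{cases}0&\text{if }l<j,\\
1^{\otimes(l-j)}\otimes a\otimes p_{l+1}\otimes\dots\otimes p_k&\text{if }l\geq j.\end{cases}
\]
We write $\Efin(\cH)$ for the span of the rank one operators $hh'^*$ with $h,h'\in\cH$. Finally, $\psi$ is the vector state of $1_2\otimes\dots\otimes1_k\in\cH_{>1}$.

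\begin{thm}\label{thm-abstract}
The maps $\chi_j$ vanish on $\cJ$, and the following hold.
\begin{enumerate}[\rm(1)]
\item We have $\cF/\cJ=\cV_1\oplus\dots\oplus\cV_k$ as vector spaces, and $\cV_j\cV_l\subset\cV_{\min(j,l)}$. Each $\chi_j$ restricts to a $*$-isomorphism
\[
\cV_j\cong\cA_j\otimes\Efin(\cH_{>j}).
\]
Moreover $\cJ=\bigcap_j\ker\chi_j$.
\item Given tracial linear functionals $\omega_j$ on $\cA_j$, there is a unique tracial linear functional $\omega$ on $\cF/\cJ$ which extends them. With $\tilde\omega(x):=\omega(1_1x)$, we have
\[
\omega=(\omega_j\otimes\Tr)\circ\chi_j\ \text{ on }\cV_j,\qquad
\tilde\omega=(\omega_1\otimes\psi)\circ\chi_1\ \text{ on }\cF/\cJ.
\]
The algebras are cyclically monotonically independent for $\omega$, and monotonically independent for $\tilde\omega$.
\end{enumerate}
\end{thm}

\begin{rem}
For $k=2$, the assertions on $\cV_1$ are \cite[Theorem 2.1]{CLS} in the case of a faithful state. If the first algebra has no unit, one adjoins a unit and gives $\omega_1$ any value on it. This is allowed because we do not ask the $\omega_j$ to be positive.
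\end{rem}

\begin{proof}
The identity $p_jbp_j=\tau_j(b)p_j$ shows that each $\chi_l$ annihilates \eqref{relations}.

(1) Multiply \eqref{valley} on the left by a letter of level $l$. The letters $b_k,b_{k-1},\dots$ of levels greater than $\max(j,l)$ become peaks in turn, and are replaced by scalars. If $l\geq j$, we then merge two letters of level $l$. After inserting units, we obtain an element of $\cV_{\min(j,l)}$. Taking adjoints gives the same conclusion for right multiplication. Since $\cV_j$ contains the letters of level $j$, the spaces $\cV_j$ span $\cF/\cJ$ and satisfy the multiplication rule.

The image of \eqref{valley} under $\chi_j$ is $a\otimes\bigotimes_{l>j}b_lp_lb'_l$. By faithfulness, $b\otimes b'\mapsto bp_lb'$ is a linear bijection from $\cA_l\otimes\cA_l$ to $\Efin(\cH_l)$. Hence \eqref{valley} defines a linear surjection $\cA_j\otimes\Efin(\cH_{>j})\to\cV_j$ which has $\chi_j$ as a left inverse. This proves the isomorphism. If $x=\sum_l x_l$ with $x_l\in\cV_l$, and $j$ is the largest index with $x_j\neq0$, then $\chi_j(x)=\chi_j(x_j)\neq0$. So the sum is direct and $\cJ=\bigcap_j\ker\chi_j$.

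(2) Define $\omega$ on each $\cV_j$ by the stated formula. It extends $\omega_j$. If $x\in\cV_j$ and $y\in\cV_l$ with $l\geq j$, then $xy,yx\in\cV_j$, and the trace property of $\omega_j\otimes\Tr$ gives $\omega(xy)=\omega(yx)$. Conversely, any tracial extension takes the same value on \eqref{valley} as on
\[
ab'_{j+1}\cdots b'_kb_k\cdots b_{j+1}1_j=a\prod_{l>j}\tau_l(b'_lb_l),
\]
so it is unique. The formula for $\tilde\omega$ holds because $1_1x\in\cV_1$.

For the independence under $\omega$, rotate the word so that the peak is in second position and use \eqref{relations}. For a word $ab$ of length two with $a\in\cA_l$, first write $\omega(ab)=\omega(ab1_l)$. For $\tilde\omega$, use $\tilde\omega(x)=\omega(1_1x1_1)$, in which every peak of $x$ has two lower neighbours.
\end{proof}

\section{Matrix model}\label{sec3}

We now apply Theorem~\ref{thm-abstract} to matrix algebras and compare it with a random model. We use without comment Weyl's inequalities, the Hoffman--Wielandt inequality and first order perturbation theory for Hermitian matrices; see \cite{Bhatia} for background.

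\subsection{Setup}

Fix $1\leq n_1\leq\dots\leq n_k=n$. Take $\cA_j=M_{n_j}(\C)$, with $\tau_j=\tr$ the normalized trace and $\omega_j=\Tr$. Let $U_1=1$, and let $U_2,\dots,U_k$ be independent Haar unitaries of sizes $n_2,\dots,n_k$. The \emph{random model} is the $*$-homomorphism $X\colon\cF\to M_n(\C)$ given by
\[
X(a)=\begin{pmatrix}U_jaU_j^*&0\\0&0\end{pmatrix},\qquad a\in\cA_j.
\]

We say that $P\in\cF$ has \emph{size $m$} if it is written as a sum of at most $m$ words, each with at most $m$ letters, all of norm at most one. A polynomial in bounded matrices has a size which depends only on the polynomial and on the bound. Throughout, $C$ denotes a constant which depends only on $k$ and $m$ and may change from line to line. For $t\geq0$, we set
\[
\ep=\max_{j<k}\sqrt{n_j/n_{j+1}},\qquad \delta=C\big(\ep+\sqrt{t/n_2}\big).
\]
Note that $n_2^{-1/2}\leq\ep$.

The map $\chi_j$ is now a representation on $\cK_j=\C^{n_j}\otimes\cH_{>j}$, and we call $\chi_1$ the \emph{tensor model}. Let $\iota_j\colon\C^{n_j}\to\cK_j$ be the isometry $v\mapsto v\otimes1_{j+1}\otimes\dots\otimes1_k$. We identify $\cH_l$ with $\C^{n_l}\otimes\C^{n_l}$ through $a\mapsto n_l^{-1/2}\sum_se_s\otimes ae_s$. Then
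\begin{equation}\label{tower}
\cH_{>j}=\C^{n_{j+1}}\otimes\cK_{j+1},\qquad
\cK_j=\C^{n_j}\otimes\C^{n_{j+1}}\otimes\cK_{j+1}.
\end{equation}
We have $\chi_j(a)=\iota_ja\iota_j^*$ on level $j$, and $\chi_j=1\otimes\chi_{j+1}$ on higher levels. The uniqueness in Theorem~\ref{thm-abstract} therefore gives
\begin{equation}\label{virtual}
\omega=\Tr\circ\chi_k+\sum_{j<k}\big(\Tr\circ\chi_j-n_jn_{j+1}\Tr\circ\chi_{j+1}\big).
\end{equation}

To pass from one model to the other, put $V_j=U_{j+1}^*\binom{U_j}{0}\colon\C^{n_j}\to\C^{n_{j+1}}$. These are independent Haar distributed isometries. Define representations $\rho_j$ of $\cF$ on $\cK_j$ by $\rho_j=\chi_j$ on levels at least $j$, and
\[
\rho_j(a)=\iota_j\hat a\iota_j^*,\qquad \hat a=V_{j-1}\cdots V_l\,a\,V_l^*\cdots V_{j-1}^*\qquad(a\in\cA_l,\ l\leq j).
\]
Thus $\rho_1=\chi_1$ and $\rho_k=U_k^*X(\cdot)U_k$.

We need the following facts from \cite[Appendix]{MM}. The Haar measure of $\mathrm U(N)$, with the Hilbert--Schmidt metric, satisfies a logarithmic Sobolev inequality with constant $O(1/N)$. Consequently, for a real $1$-Lipschitz function $F$ of independent Haar unitaries of sizes $n_2,\dots,n_k$,
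\begin{equation}\label{conc}
\Var F\leq C\sum_{j\geq2}\frac{\E|\nabla_jF|^2}{n_j},\qquad
\Prob\big(F>\E F+C\sqrt{t/n_2}\big)\leq e^{-t}.
\end{equation}
Here $\nabla_j$ is the gradient in the unitary of size $n_j$. We also need a standard estimate of Bernstein type, in which $\|Y\|_2=\tr(Y^*Y)^{1/2}$.

\begin{lem}\label{lem-compress}
If $V\colon\C^r\to\C^N$ is a Haar isometry and $Y\in M_N(\C)$, then
\[
\E\|V^*YV-\tr(Y)1\|\leq C\Big(\sqrt{\tfrac rN}\,\|Y\|_2+\tfrac rN\|Y\|\Big).
\]
\end{lem}

\begin{proof}
We may assume that $Y$ is Hermitian, traceless and nonzero. For a unit vector $v$, the vector $Vv$ has the law of $g/|g|$, where $g$ is a standard complex Gaussian vector. Since $|g|$ is independent of $g/|g|$, Jensen's inequality gives, for $|s|\,\|Y\|\leq1/2$,
\[
\E e^{sN\langle Vv,YVv\rangle}\leq\E e^{s\langle g,Yg\rangle}=\det(1-sY)^{-1}\leq e^{s^2N\|Y\|_2^2}.
\]
The unit sphere of $\C^r$ has a $1/4$-net with at most $81^r$ points. The norm of a Hermitian matrix is at most twice the largest modulus of its quadratic form on this net. Hence $\E\|V^*YV\|\leq12r/(sN)+2s\|Y\|_2^2$ for $s>0$ as above. Take for $s$ the smaller of $\sqrt{r/N}/\|Y\|_2$ and $1/(2\|Y\|)$.
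\end{proof}

\subsection{Replacing limit swaps by interpolation}

Let $\eta_\ell(Y)=\sum_{s\leq\ell}Y_{ss}$. For $n_1\leq\ell\leq n$, let $\omega^{(\ell)}(P)$ be the function of $\ell$ which equals $\omega(1_jP)$ at $\ell=n_j$ and is affine between these points. In particular, $\omega^{(n_1)}=\tilde\omega$ and $\omega^{(n)}=\omega$.

\begin{thm}\label{thm-traces}
Let $P$ have size $m$. Each of the following estimates holds with probability at least $1-e^{-t}$.
\begin{enumerate}[\rm(1)]
\item The upper left $n_1\times n_1$ corner of $X(P)$ is within $\delta$ of $(\mathrm{id}\otimes\psi)\chi_1(P)$ in operator norm.
\item If each word of $P$ has a letter of level at most $l$, then for any given $\ell\in[n_1,n]$,
\[
|\eta_\ell(X(P))-\omega^{(\ell)}(P)|\leq n_l\,\delta.
\]
\end{enumerate}
\end{thm}

\begin{proof}
For letters of norm at most one, the image under $X$ of the third element in \eqref{relations} has norm at most $\|V_{j-1}^*bV_{j-1}-\tr(b)1\|$. By Lemma~\ref{lem-compress}, the expectation of this norm is at most $C\ep$. Consider a word $w$ of length at most $m+2$ in such letters, which begins and ends with letters of its lowest level $l'$. Merging neighbours of equal level and removing peaks, we reach a nonrandom $a\in\cA_{l'}$ with
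\[
w-a\in\cJ,\qquad\E\|X(w)-X(a)\|\leq C\ep.
\]
Applied to the words of $1_1P1_1$, this bounds the expected error in (1) by $C\ep$.

The matrix $X(w)-X(a)$ has rank at most $n_{l'}$, and $\Tr X(a)=\omega(a)=\omega(w)$. Hence $\E|\Tr X(w)-\omega(w)|\leq Cn_{l'}\ep$. Any word can be brought to the form of $w$ by rotating it and appending a unit, and this changes neither trace. Since $\eta_{n_j}(X(P))=\Tr X(1_jP)$, we obtain
\[
|\E\eta_\ell(X(P))-\omega^{(\ell)}(P)|\leq Cn_l\ep
\]
for $\ell=n_1,\dots,n_k$. The law of $X$ is invariant under permutations of the coordinates $n_j+1,\dots,n_{j+1}$. So $\E\eta_\ell(X(P))$ is affine between consecutive $n_j$, and the last bound holds for all $\ell\geq n_1$.

Finally, $X(P)$ is a $C$-Lipschitz function of the $U_j$, and in (2) its rank is at most $mn_l$. Therefore the error in (1) and the function $\eta_\ell(X(P))/n_l$ are $C$-Lipschitz. We conclude by \eqref{conc}, applied in case (2) to $|\eta_\ell(X(P))-\E\eta_\ell(X(P))|/n_l$.
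\end{proof}

\begin{rem}
Let $k=2$ and $l=1$, and let $n\to\infty$ with $n_1$ and $m$ fixed. If $\ell\geq n_1$ and $\ell/n\to\theta$, then almost surely
\[
\eta_\ell(X(P))=(1-\theta)\tilde\omega(P)+\theta\omega(P)+o(1).
\]
The two iterated limits considered in \cite{CLS} correspond to $\theta=0$ and $\theta=1$.
\end{rem}

\subsection{A tensor model for the eigenvalues}

From now on, $P=P^*$ has size $m$, and $H_j=\chi_j(P)$. For a Hermitian matrix $H$, let $\nu(H,y)$ be the number of its eigenvalues greater than $y$, counted with multiplicity. Put
\[
\xi_k=\nu(H_k,\cdot),\qquad \xi_j=\nu(H_j,\cdot)-n_jn_{j+1}\,\nu(H_{j+1},\cdot)\quad(j<k),\qquad \nu_P=\xi_1+\dots+\xi_k.
\]
For $j<k$, the function $\xi_j$ is a spectral shift function in the sense of Krein. By \eqref{virtual}, we have $\nu_P(y)=\mu_P((y,\infty))$, where $\mu_P$ is the finitely supported signed measure with mass $n$ and moments $\omega(P^s)$. We call $\mu_P$ the \emph{cyclic monotone distribution} of $P$.

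The function $\nu_P$ equals $n$ for $y<-m$ and $0$ for $y\geq m$, but it need not be monotone. We therefore use the quantiles of its decreasing rearrangement:
\begin{equation}\label{gamma}
\gamma_i=\int_\R\big(\mathbf 1_{\{\nu_P(y)\geq i\}}-\mathbf 1_{\{y<0\}}\big)\,dy,\qquad1\leq i\leq n.
\end{equation}
If $\mu_P$ is positive, the $\gamma_i$ are its atoms, listed in decreasing order with multiplicity. Let $\lambda_1\geq\dots\geq\lambda_n$ be the eigenvalues of $X(P)$.

\begin{thm}\label{thm-main}
We have $\E\max_i|\lambda_i-\gamma_i|^2\leq C\ep^2$. Moreover, with probability at least $1-e^{-t}$, the following hold simultaneously.
\begin{enumerate}[\rm(1)]
\item $|\lambda_i-\gamma_i|\leq\delta$ for all $1\leq i\leq n$.
\item The Hausdorff distance between $\spec X(P)$ and $\spec\chi_1(P)$ is at most $\delta$.
\item For every real $y$ with $\dist(y,\spec\chi_1(P))>\delta$, the matrix $X(P)$ has exactly $\mu_P((y,\infty))$ eigenvalues greater than $y$.
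\end{enumerate}
\end{thm}

The main difficulty comes from the large negative coefficients in \eqref{virtual}. Because of them, inequalities between counting functions at nearby points cannot simply be added over the levels. For each index $i$, we shall remove a few weakly coupled eigenvectors at every level, so as to open nested spectral gaps in which the negative terms are constant. Both models will then be compared with the reduced one.

\subsection{Four lemmas}

The first lemma lets us treat one eigenvalue at a time. It is the reason why no logarithm appears in the rate.

\begin{lem}\label{lem-var}
We have $\sum_{i=1}^n\Var\lambda_i\leq C\ep^2$.
\end{lem}

\begin{proof}
We work with $Y=\rho_k(P)$, and realize the $V_j$ as the first $n_j$ columns of independent Haar unitaries of sizes $n_{j+1}$. The $\lambda_i$ are Lipschitz, so at almost every point they are all differentiable. Fix such a point and an orthonormal eigenbasis $(v_i)$ of $Y$.

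The one-sided derivatives of a group of equal eigenvalues are the ordered eigenvalues of the compression of $\dot Y$ to their eigenspace. Reversing the direction, we see that differentiability forces this compression to be scalar. Hence $\dot\lambda_i=\langle v_i,\dot Yv_i\rangle$ for all $i$.

Let $w$ be a word of $P$ with a letter of level at most $j$. Displaying the first occurrence of $V_j$ and the last occurrence of $V_j^*$, write $\rho_k(w)=A_wV_j\cdots V_j^*B_w$. All factors are contractions. Each of the at most $2m$ terms of the derivative in $V_j$ leaves one of the two displayed occurrences untouched. Thus
\[
|\nabla_{j+1}\lambda_i|^2\leq C\sum_w\big(|V_j^*A_w^*v_i|^2+|V_j^*B_wv_i|^2\big).
\]
The operators $V_j^*A_w^*$ and $V_j^*B_w$ are contractions of rank at most $n_j$, so the sum over $i$ is at most $Cn_j$. By \eqref{conc}, $\sum_i\Var\lambda_i\leq C\sum_jn_j/n_{j+1}$.
\end{proof}

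The second lemma is a quantitative form of the reduction made in \cite{CLS}. Put $d=2m$.

\begin{lem}\label{lem-form}
Fix $j<k$, and write $r=n_j$, $N=n_{j+1}$, $V=V_j$. There are nonrandom contractions $T_1,\dots,T_d\colon\C^N\to\cK_{j+1}$ with the following property. Put
\[
h_\alpha=N^{-1/2}\sum_se_s\otimes T_\alpha e_s,\qquad h=(h_1,\dots,h_d)\colon\C^d\to\cH_{>j},
\]
and consider the operators $S=1\otimes h$ and $W=(T_1V,\dots,T_dV)$, both defined on $\C^r\otimes\C^d$. Then
\begin{align*}
H_j&=1\otimes H_{j+1}+SK^0S^*,\\
\rho_j(P)&=1\otimes H_{j+1}+SKS^*,\\
\rho_{j+1}(P)&=H_{j+1}+WKW^*+\Delta,
\end{align*}
where $K^0$ and $K$ are Hermitian contractions, $K^0$ is nonrandom, and $\E\|\Delta\|\leq C\ep$. Each $h_\alpha$ is an elementary tensor $b_{j+1}\otimes\dots\otimes b_k$ with $\|b_l\|\leq1$.
\end{lem}

\begin{proof}
The words with no letter of level at most $j$ give the terms in $H_{j+1}$. Write any other word as $w=u_0a_1u_1\cdots a_pu_p$, where the $a$'s are letters of levels at most $j$ and the $u$'s are possibly empty words in higher levels.

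For such a word $u$, put $T_u=\chi_{j+1}(u)\iota_{j+1}$, and define $h_u$ from $T_u$ as in the statement. Then $\chi_j(u)\iota_jv=v\otimes h_u$, so $h_u$ is an elementary tensor of the stated form, by the definition of $\chi_j$. Also, $\iota_j^*\chi_j(u)\iota_j$ is the scalar $\tr(\iota_{j+1}^*T_u)$. Consequently
\[
\rho_j(w)=c_w\otimes h_{u_0}h_{u_p^*}^*,\qquad c_w=\hat a_1\cdots\hat a_p\prod_{0<s<p}\tr(\iota_{j+1}^*T_{u_s}),
\]
whereas
\[
\rho_{j+1}(w)=T_{u_0}V\,\hat a_1\big(V^*\iota_{j+1}^*T_{u_1}V\big)\hat a_2\cdots\hat a_p\,(T_{u_p^*}V)^*.
\]
By Lemma~\ref{lem-compress}, the last matrix differs from $T_{u_0}Vc_w(T_{u_p^*}V)^*$ by at most $C\ep$ in expected norm.

Give each $w$ its own two indices $\alpha,\beta$, set $T_\alpha=T_{u_0}$ and $T_\beta=T_{u_p^*}$, and place $c_w$ in the block $(\alpha,\beta)$ of $K$. The unused $T$'s and blocks are zero. Then $\|K\|\leq1$. Replacing $\hat a$ by $0$ for letters of level less than $j$ gives $K^0$. Since $P=P^*$, we may replace $K$, $K^0$ and $\Delta$ by their Hermitian parts.
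\end{proof}

In particular, $\|S\|^2\leq d$, $\|W\|^2\leq d$, and $|\xi_j|\leq dn_j$ for $j<k$.

The third lemma is a counting version of the Schur complement argument used for outliers in \cite{BGN,Huang}. For Hermitian matrices $G,K$ of the same size, let
\[
\Xi(G,K)=\nu(KGK-K,0)-\nu(-K,0).
\]
This quantity is nondecreasing in $G$.

\begin{lem}\label{lem-count}
Let $H,K$ be Hermitian, with $\|K\|\leq1$, and let $W$ be a matrix of compatible size with $\|W\|^2\leq d$. For real $y\notin\spec H$, put $G(y)=W^*(y-H)^{-1}W$ and $\Gamma(y)=W^*(y-H)^{-2}W$.
\begin{enumerate}[\rm(1)]
\item We have $\nu(H+WKW^*,y)-\nu(H,y)=\Xi(G(y),K)$.
\item Let $c=2+2d$, $0<\sigma\leq1/2$ and $\dist(y,\spec H)>c\sigma$. If $\widehat G$ is Hermitian and $\pm(\widehat G-G(y))\leq\sigma(1+\Gamma(y))$, then
\[
\Xi(G(y+c\sigma),K)\leq\Xi(\widehat G,K)\leq\Xi(G(y-c\sigma),K).
\]
\end{enumerate}
\end{lem}

\begin{proof}
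(1) Restricting $W$ to the range of $K$, we may assume that $K$ is invertible. The two Schur complements of
$\left(\begin{smallmatrix}H-y&W\\W^*&-K^{-1}\end{smallmatrix}\right)$
give two expressions for its number of positive eigenvalues:
\[
\nu(-K,0)+\nu(H+WKW^*,y)=\nu(H,y)+\nu(G(y)-K^{-1},0).
\]
The matrix $G(y)-K^{-1}$ is congruent to $KG(y)K-K$.

(2) For real $x$ with $|x|>2\sigma$, we have $x^{-1}-\sigma x^{-2}\geq(x+2\sigma)^{-1}$ and $x^{-1}+\sigma x^{-2}\leq(x-2\sigma)^{-1}$. Hence
\[
G(y+2\sigma)-\sigma\leq\widehat G\leq G(y-2\sigma)+\sigma.
\]
For $s=\pm\sigma$, put $K_s=K(1-sK)^{-1}$, so that $\|K_s-K\|\leq2\sigma$. A congruence by $(1-sK)^{-1}$ shows that $\Xi(G+s,K)=\Xi(G,K_s)$ for every Hermitian $G$. By (1),
\begin{align*}
\Xi(\widehat G,K)&\geq\nu(H+WK_{-\sigma}W^*,y+2\sigma)-\nu(H,y+2\sigma)\\
&\geq\nu(H+WKW^*,y+c\sigma)-\nu(H,y+c\sigma).
\end{align*}
This is the lower bound. The upper bound follows in the same way from $K_\sigma$.
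\end{proof}

The last lemma shows that removing a weakly coupled subspace has little effect at most real points. It relies on Boole's identity \cite{Boole}: for a finitely supported positive measure $\mu$ and $\sigma>0$,
\[
\Leb\Big\{y\in\R:\Big|\int\frac{d\mu(x)}{y-x}\Big|>\sigma\Big\}=\frac{2\mu(\R)}{\sigma}.
\]

\begin{lem}\label{lem-boole}
Let $H$ be a Hermitian matrix, $q$ an orthogonal projection, and $h$ a matrix with $d$ columns. Assume that $\|(1-q)Hq\|\leq\kappa$ and $\|(1-q)h\|\leq\kappa$. Let $H^\circ$ be the compression of $H$ to the range of $q$, and put
\[
G(y)=h^*(y-H)^{-1}h,\quad G^\circ(y)=h^*q(y-H^\circ)^{-1}qh,\quad\Gamma^\circ(y)=h^*q(y-H^\circ)^{-2}qh.
\]
If $s,\sigma>0$ and $\dist(z,\spec H^\circ)\geq4s$, then
\[
\pm(G(y)-G^\circ(y))\leq\sigma(1+\Gamma^\circ(y))
\]
for all $y\in[z-s,z+s]$ outside a set of measure at most $C\kappa^2/\sigma$.
\end{lem}

\begin{proof}
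Let $\Lambda=1+\Gamma^\circ(z)$. On the interval we have $\Lambda\leq2(1+\Gamma^\circ(y))$ and $\Gamma^\circ(y)\leq2\Lambda$. Replace $h$ by $h\Lambda^{-1/2}$. The hypotheses are preserved, it now suffices to obtain $\|G(y)-G^\circ(y)\|\leq\sigma/2$, and the matrix $v=(y-H^\circ)^{-1}qh$ has norm at most $2$. We can write
\[
h=(y-H)v+v',\qquad v'=(1-q)(h+Hv),\qquad\|v'\|\leq3\kappa,\qquad v^*v'=0.
\]

Let $f$ be the spectral projection of $H$ for $[z-2s,z+2s]$. As in the Davis--Kahan theorem, the identity
\[
fq(H-z)q=(H-z)fq-f(1-q)Hq
\]
gives $4s\|fq\|\leq2s\|fq\|+\kappa$. Therefore $\|fv\|\leq\kappa/s$ and $\|fh\|\leq6\kappa$. The matrix $Q=(1-f)(y-H)^{-1}$ has norm at most $1/s$. Since $v^*(y-H)v=G^\circ(y)$, we have
\[
h^*Qh-G^\circ(y)=-v^*f(y-H)fv-v^*fv'-v'^*fv+v'^*Qv',
\]
and this has norm at most $18\kappa^2/s$. We may assume that $18\kappa^2/s\leq\sigma/4$, for otherwise the whole interval has measure at most $144\kappa^2/\sigma$.

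It remains to bound $h^*f(y-H)^{-1}h$ by $\sigma/4$. Its quadratic form at a unit vector is the Cauchy transform of a positive measure which does not depend on $y$ and has mass at most $36\kappa^2$. Apply Boole's identity with threshold $\sigma/8$ at each point of a $1/4$-net of the unit sphere of $\C^d$.
\end{proof}

\subsection{Proof of the eigenvalue theorem}

Put $\bar\lambda_i=\E\lambda_i$. We set $\lambda_i=\bar\lambda_i=+\infty$ for $i\leq0$, and $\lambda_i=\bar\lambda_i=-\infty$ for $i>n$.

\begin{prop}\label{prop-key}
For every integer $i$, the symmetric difference of $\{y:\nu_P(y)\geq i\}$ and $(-\infty,\bar\lambda_i)$ has Lebesgue measure at most $C\ep$.
\end{prop}

\begin{proof}
The two sets agree outside $[-m,m]$. We may thus assume that $\ep$ is smaller than any given constant depending on $k$ and $m$. Fix $i$, and put $D_j=d(n_1+\dots+n_{j-1})$. Then $D_1=0$, $D_j/n_j\leq C\ep^2$ and $\sum_{l<j}|\xi_l|\leq D_j$.

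\medskip\noindent\emph{Step 1: nested gaps.}
We construct projections $q_j^\circ\leq q_j$ on $\cK_j$ and nested intervals $J_j$, for $j=k,k-1,\dots,1$. The compressions of $H_j$ to the ranges of $q_j$ and $q_j^\circ$ are denoted by $H_j'$ and $H_j^\circ$. The matrix $H_j^\circ$ will have no eigenvalue in the interior of $J_j$. All intervals in this step are empty, or of the form $[a,b)\cap\R$.

Start with $q_k=1$ and $J_{k+1}=\R$. Given $q_j$ and $J_{j+1}$, put
\[
\xi_j^\circ=\nu(H'_j,\cdot)-n_jn_{j+1}\,\nu(H^\circ_{j+1},\cdot),\qquad\nu_j^\circ=\xi_j^\circ+\dots+\xi_k^\circ,
\]
where the subtracted term is absent for $j=k$. On $J_{j+1}$ the subtracted terms in $\xi_j^\circ,\dots,\xi_k^\circ$ are constant, so these functions are nonincreasing there. Hence $J_{j+1}$ splits into three intervals
\[
L_j=\{\nu_j^\circ\geq i+D_j\},\qquad J_j=\{i-D_j\leq\nu_j^\circ<i+D_j\},\qquad R_j=\{\nu_j^\circ<i-D_j\}.
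\]
Let $f_j\leq q_j$ be the spectral projection of $H'_j$ for the interior of $J_j$. Each eigenvalue there lowers $\nu_j^\circ$ by at least its multiplicity, so $\rank f_j\leq2D_j$. We set $q_j^\circ=q_j-f_j$, and $q_{j-1}=1\otimes q_j^\circ$ if $j\geq2$.

Since $J_1$ is empty, the $2k$ intervals $L_j,R_j$ partition $\R$. Let $L=\bigcup_jL_j$, and let $Z$ consist of $\pm m$ and the finite endpoints of these intervals.

We claim that for $j<k$, with $h$ as in Lemma~\ref{lem-form},
\begin{equation}\label{weak}
\|(1-1\otimes q^\circ_{j+1})h\|\leq C\ep,\qquad\|(1-q^\circ_{j+1})H_{j+1}q^\circ_{j+1}\|\leq C\ep.
\end{equation}
On $\cH_{>j}$, the projection $1-1\otimes q_{j+1}^\circ$ is the sum of the projections $1\otimes f_l$, $l>j$. For a column $h_\alpha=b_{j+1}\otimes\dots\otimes b_k$, the identification \eqref{tower} gives
\[
|(1\otimes f_l)h_\alpha|^2\leq\frac1{n_l}\sum_s|f_l(b_le_s\otimes b_{l+1}\otimes\dots\otimes b_k)|^2\leq\frac{\rank f_l}{n_l}\leq C\ep^2.
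\]
This proves the first bound. For the second, note that $f_jH_jq_j^\circ=0$. Thus $(1-q_k^\circ)H_kq_k^\circ=0$, and for $j<k$ Lemma~\ref{lem-form} gives
\[
\|(1-q_j^\circ)H_jq_j^\circ\|\leq\|(1-q_j)H_jq_j\|\leq\|(1-q_{j+1}^\circ)H_{j+1}q_{j+1}^\circ\|+\sqrt d\,\|(1-q_j)S\|.
\]
The last term is at most $C\ep$ by the first bound, and we conclude by descending induction.

For $j<k$, let $G_j,G_j^\circ,\Gamma_j^\circ$ be the $d\times d$ matrix functions of Lemma~\ref{lem-boole} associated with $1\otimes H_{j+1}$, $1\otimes q_{j+1}^\circ$ and $h$ on $\cH_{>j}$. Lemmas~\ref{lem-form} and~\ref{lem-count}(1) give
\begin{equation}\label{xiG}
\xi_j(y)=\Xi(1\otimes G_j(y),K^0),\qquad\xi_j^\circ(y)=\Xi(1\otimes G_j^\circ(y),K^0),
\end{equation}
for $y\notin\spec H_{j+1}$ and $y\notin\spec H_{j+1}^\circ$ respectively.

\medskip\noindent\emph{Step 2: comparison of $L$ with $\{\nu_P\geq i\}$.}
Let $z\in[-m,m]\setminus Z$, and put $s=\dist(z,Z)/4$ and $\sigma=s/c\leq1/2$. Suppose that $z\in L_j$. Then $(z-4s,z+4s)\subset L_j\subset J_{l+1}$ for all $l\geq j$. By \eqref{weak}, Lemma~\ref{lem-boole} applies to $G_l$ for $j\leq l<k$, with $\kappa=C\ep$. Together with Lemma~\ref{lem-count}(2) and \eqref{xiG}, it gives
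\[
\xi_l^\circ(y+s)\leq\xi_l(y)\leq\xi_l^\circ(y-s)\qquad(j\leq l\leq k)
\]
for all $y\in[z-s,z+s]$ outside a set of measure $C\ep^2/s$. (For $l=k$ this is just monotonicity.) For such $y$,
\[
\nu_P(y)\geq\nu_j^\circ(y+s)-D_j\geq i.
\]
If instead $z\in R_j$, the same argument gives $\nu_P(y)\leq\nu_j^\circ(y-s)+D_j<i$.

For $p\geq0$, consider the points of $[-m,m]$ whose distance to $Z$ lies in $[2^p\ep,2^{p+1}\ep)$. They are covered by at most $C$ of the above intervals, each with $s\geq2^p\ep/4$. Their exceptional part therefore has measure at most $C2^{-p}\ep$. We sum over $p$ and add the $\ep$-neighbourhood of $Z$. It follows that, within $[-m,m]$, the sets $L$ and $\{\nu_P\geq i\}$ differ by a set of measure at most $C\ep$.

\medskip\noindent\emph{Step 3: replacing one random isometry.}
Let $X_j$ be the compression of $\rho_j(P)$ to the range of $q_j$. Define $\zeta_j$ like $\xi_j^\circ$, with $X_j$ in place of $H_j'$. Then $\zeta_k=\nu(X(P),\cdot)$. The difference $\rho_j(P)-H_j$ comes from words with a letter of level less than $j$, so its rank is at most $D_j$, and
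\begin{equation}\label{rank}
|\zeta_j-\xi_j^\circ|\leq D_j.
\end{equation}
We claim that there is $M=M(k,m)$ with the following property. If $j<k$ and $[y-M\ep,y+M\ep]$ lies in the interior of $J_{j+1}$, then with probability at least $1-\frac1{2k}$,
\begin{equation}\label{step}
(\xi_{j+1}^\circ+\zeta_j)(y+M\ep)\leq\zeta_{j+1}(y)\leq(\xi_{j+1}^\circ+\zeta_j)(y-M\ep).
\end{equation}

We use the notation of Lemma~\ref{lem-form}, and drop the index $j+1$ from $f$, $q^\circ$, $H'$ and $H^\circ$. The matrix $Y=T_\alpha^*fT_\alpha$ satisfies $0\leq Y\leq1$ and $\|Y\|_2^2\leq\tr Y\leq C\ep^2$. So Lemma~\ref{lem-compress} gives $\E\|fT_\alpha V\|^2\leq C\ep^2$. With $W^\circ=q^\circ W$, it follows that
\begin{equation}\label{err1}
\E\|X_{j+1}-(H'+W^\circ KW^{\circ*})\|\leq C\ep.
\end{equation}
The matrix $H'+W^\circ KW^{\circ*}$ commutes with $f$ and $q^\circ$. By Lemma~\ref{lem-count}(1), its counting function at $x\notin\spec H^\circ$ is
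\[
\nu(H',x)+\Xi(\widehat G(x),K),\qquad\text{where }\widehat G(x)=W^{\circ*}(x-H^\circ)^{-1}W^\circ.
\]
The same lemma gives $\zeta_j(x)=\Xi(1\otimes G_j^\circ(x),K)$.

Suppose that $\dist(x,\spec H^\circ)\geq\ep$. Put $\Lambda=1+\Gamma_j^\circ(x)$ and $\widetilde T_\beta=\sum_\alpha(\Lambda^{-1/2})_{\alpha\beta}\,q^\circ T_\alpha$. For any operator $A$ on $\cK_{j+1}$, we have $h_\alpha^*(1\otimes A)h_\beta=\tr(T_\alpha^*AT_\beta)$. Hence the block $(\alpha,\beta)$ of
\[
\Theta(x):=(1\otimes\Lambda^{-1/2})\big(\widehat G(x)-1\otimes G_j^\circ(x)\big)(1\otimes\Lambda^{-1/2})
\]
is $V^*YV-\tr(Y)1$, with the nonrandom matrix $Y=\widetilde T_\alpha^*(x-H^\circ)^{-1}\widetilde T_\beta$. Here $\|\widetilde T_\alpha\|\leq\sqrt d$ and
\[
\tr\big(\widetilde T_\beta^*(x-H^\circ)^{-2}\widetilde T_\beta\big)=\big(\Lambda^{-1/2}\Gamma_j^\circ(x)\Lambda^{-1/2}\big)_{\beta\beta}\leq1.
\]
Thus $\|Y\|_2\leq\sqrt d$ and $\|Y\|\leq d/\ep$, and Lemma~\ref{lem-compress} yields
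\begin{equation}\label{err2}
\E\|\Theta(x)\|\leq C\ep.
\end{equation}

Let $\sigma=M_0\ep$ and $M=(1+c)M_0$, where $M_0=M_0(k,m)\geq1$ is large. We may assume that $\sigma\leq1/2$. By Markov's inequality, with probability at least $1-\frac1{2k}$, the norm in \eqref{err1} and the two norms $\|\Theta(y\pm\sigma)\|$ are at most $\sigma$. On this event, Lemma~\ref{lem-count}(2), applied to $1\otimes H^\circ$ and $q_jS$, gives
\[
\nu(X_{j+1},y)\geq\nu(H',y+\sigma)+\Xi(\widehat G(y+\sigma),K)\geq\nu(H',y+M\ep)+\zeta_j(y+M\ep).
\]
Likewise $\nu(X_{j+1},y)\leq\nu(H',y-M\ep)+\zeta_j(y-M\ep)$. The term subtracted in the definitions of $\zeta_{j+1}$ and $\xi_{j+1}^\circ$ is constant on $J_{j+1}$, so \eqref{step} follows.

\medskip\noindent\emph{Step 4: comparison of $L$ with $(-\infty,\bar\lambda_i)$.}
Let $y\in L_j$ with $\dist(y,Z)>kM\ep$. Apply \eqref{step} successively to $\zeta_k(y)$, $\zeta_{k-1}(y+M\ep)$, and so on until $\zeta_j$ is reached. By \eqref{rank} and the monotonicity of the $\xi_l^\circ$ on $J_{j+1}$, we have with probability at least $1/2$
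\[
\nu(X(P),y)\geq\nu_j^\circ\big(y+(k-j)M\ep\big)-D_j\geq i.
\]
So $\Prob(\lambda_i>y)\geq1/2$, and Lemma~\ref{lem-var} gives $\bar\lambda_i\geq y-C\ep$. In the same way, $y\in R_j$ and $\dist(y,Z)>kM\ep$ imply $\bar\lambda_i\leq y+C\ep$. Both implications remain true when $\bar\lambda_i$ is infinite. Hence $L$ and $(-\infty,\bar\lambda_i)$ agree outside the $C\ep$-neighbourhood of $Z\cup\{\bar\lambda_i\}$. Together with Step~2, this proves the proposition.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-main}]
All the spectra and all the $\gamma_i$ lie in $[-m,m]$, so again we may assume that $\ep$ is small. Then $n_{j+1}>d$ for every $j<k$. In Lemma~\ref{lem-form}, the rank of $SK^0S^*$ is therefore less than the multiplicity of any eigenvalue of $1\otimes H_{j+1}$. Hence
\[
\spec H_k\subset\dots\subset\spec H_1.
\]
Let $\delta_0=C\ep$ be the bound of Proposition~\ref{prop-key}. By \eqref{gamma}, $|\gamma_i-\bar\lambda_i|\leq\delta_0$ for $1\leq i\leq n$.

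The function $F=(\sum_{i=1}^n|\lambda_i-\bar\lambda_i|^2)^{1/2}$ satisfies $\E F^2\leq C\ep^2$ by Lemma~\ref{lem-var}. This gives the bound in mean square. By the Hoffman--Wielandt inequality, $F$ is $C$-Lipschitz. So \eqref{conc} shows that $F\leq C(\ep+\sqrt{t/n_2})$ with probability at least $1-e^{-t}$. We work on this event, on which (1) holds.

For every integer $i$, the sets $\{\nu_P\geq i\}$ and $(-\infty,\lambda_i)$ now differ by a set of measure at most $\delta$. If $\dist(y,\spec H_1)>\delta$, then $\nu_P$ equals a constant $i$ on an interval $[y-\delta',y+\delta']$ with $\delta'>\delta$. This forces $\lambda_{i+1}<y<\lambda_i$. We obtain (3), and also that $\spec X(P)$ lies within $\delta$ of $\spec H_1$.

For the other half of (2), it suffices to prove that
\begin{equation}\label{reverse}
\E\dist(x,\spec\rho_k(P))\leq C\ep\qquad\text{for each }x\in\spec H_1.
\end{equation}
Indeed, since $\E F\leq C\ep$, every such $x$ is then within $C\ep$ of some $\bar\lambda_i$, and hence within $C\ep+F$ of $\lambda_i$.

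We prove \eqref{reverse} by induction on the number of algebras. For one algebra the two models coincide. Let $P'$ be obtained from $P$ by deleting the words which have a letter of level one. Its tensor model over $\cA_2,\dots,\cA_k$ is $H_2$.

Condition on $V_2,\dots,V_{k-1}$, and let $v$ be any unit eigenvector of $\rho_k(P')$. The image of a deleted word ends with $V_1^*B$, where $B$ is a contraction which does not involve $V_1$. As $\E|V_1^*Bv|^2\leq n_1/n_2$, we get $\E|(\rho_k(P)-\rho_k(P'))v|\leq m\ep$. So each eigenvalue of $\rho_k(P')$ is at conditional expected distance at most $m\ep$ from $\spec\rho_k(P)$. With the induction hypothesis, this proves \eqref{reverse} whenever $\dist(x,\spec H_2)\leq2\delta_0$.

Otherwise, $\nu_P-\nu(H_1,\cdot)$ is constant on $[x-2\delta_0,x+2\delta_0]$. For $i=\nu_P(x)+1$, we then have $\nu_P\geq i$ on $[x-2\delta_0,x)$ and $\nu_P<i$ on $[x,x+2\delta_0]$. Proposition~\ref{prop-key} gives $|\bar\lambda_i-x|\leq2\delta_0$. In particular $1\leq i\leq n$, and \eqref{reverse} follows from Lemma~\ref{lem-var}.
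\end{proof}

\subsection{Examples}

Our first example shows why the rearrangement in \eqref{gamma} is needed. Take $k=2$, $2\leq n_1=r<n$, and $P=\frac12\,1_1+b$, where $b\in\cA_2$ is a projection of rank one. By Lemma~\ref{lem-count}(1),
\[
\nu_P(y)=\nu(b,y)+r\,\mathbf 1_{\{\tr(y-b)^{-1}>2\}}\qquad(y\neq0,1).
\]
With $s=(\sqrt{1+8/n}-1)/4\leq1/n$, this gives
\[
\mu_P=r\,\boldsymbol\delta_{1+s}-(r-1)\,\boldsymbol\delta_1+r\,\boldsymbol\delta_{1/2-s}+(n-r-1)\,\boldsymbol\delta_0,
\]
where $\boldsymbol\delta_x$ is the Dirac mass at $x$. The measure has mass $r$ above $1$, although $X(P)$ has only one eigenvalue above $1/2$. Formula \eqref{gamma} corrects this:
\[
\gamma_1=1+s,\qquad\gamma_2=\dots=\gamma_r=\tfrac12,\qquad\gamma_{r+1}=\tfrac12-s,\qquad\gamma_i=0\quad(i>r+1).
\]
In fact $\lambda_2=\dots=\lambda_r=1/2$ exactly, by interlacing.

For an example with $k$ levels, let $b_j\in\cA_j$ be traceless self-adjoint unitaries, with $n_{j+1}\geq2n_j$, and let $P=b_1+\dots+b_k$. On the span of $1_k,b_k\in\cH_k$, an operator $A\otimes p_k+1\otimes b_k$ acts as $\left(\begin{smallmatrix}A&1\\1&0\end{smallmatrix}\right)$. Its eigenvalues there are the preimages of those of $A$ under $\Phi(y)=y-1/y$. The remaining eigenvalues are $1$ and $-1$, in equal numbers. By induction on $k$, with $n_0=0$,
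\[
\mu_P=\sum_{j=1}^k\Big(\frac{n_j}2-n_{j-1}\Big)\sum_{y:\ \Phi^{\circ(k-j)}(y)=\pm1}\boldsymbol\delta_y.
\]
With probability at least $1-e^{-t}$, the eigenvalues of $X(P)$ can thus be matched within $\delta$ to these $2^{k+1}-2$ points, with exactly the displayed multiplicities.

\subsection{Optimality and concluding remarks}

\begin{prop}
For all sizes $n_1\leq\dots\leq n_k$ with $n_2\geq2$, there is a self-adjoint $P$ of size $3$ such that $\E\max_i|\lambda_i-\gamma_i|^2\geq\ep^2/4$.
\end{prop}

\begin{proof}
Choose $j$ such that $r=n_j$ and $N=n_{j+1}$ satisfy $r/N=\ep^2$. Let $b\in\cA_{j+1}$ be a traceless Hermitian contraction with $\tr(b^2)\geq1/2$, and let $P=1_jb1_j$. Then $P\in\cJ$, so all the $\gamma_i$ vanish, while $\max_i|\lambda_i|=\|V_j^*bV_j\|$.

For a Haar unitary $U$ of size $N$, the diagonal entries of $U^*bU$ have mean square $\tr(b^2)/(N+1)$. The other entries have the larger mean square $N\tr(b^2)/(N^2-1)$. Considering the first column of $V_j^*bV_j$, we obtain
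\[
\E\|V_j^*bV_j\|^2\geq\frac{r\tr(b^2)}{N+1}\geq\frac{\ep^2}4.\qedhere
\]
\end{proof}

For fixed $k$ and $m\geq3$, and for $n_2\geq2$, the worst error over self-adjoint polynomials of size $m$ is therefore exactly of order $\ep$ in root mean square. In particular, it tends to zero if and only if all the ratios $n_j/n_{j+1}$ do. Particular polynomials can have a smaller error. When two consecutive sizes are comparable, our estimates give no information, and the relevant notion for these two levels is freeness. We have not tried to optimize the dependence of the constants on $k$ and $m$, which would matter if the number of algebras grew with the dimension.

\begin{thebibliography}{99}

\bibitem{AGO} L. Accardi, A. Ben Ghorbal and N. Obata, Monotone independence, comb graphs and Bose--Einstein condensation. {\it Infin. Dimens. Anal. Quantum Probab. Relat. Top.}, {\bf 7}, (2004), 419--435.

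\bibitem{AC} O. Arizmendi and A. Celestino, Polynomials on cyclic monotone elements with applications to random matrices with discrete spectrum. arXiv:1908.00562.

\bibitem{AHL} O. Arizmendi, T. Hasebe and F. Lehner, Cyclic independence: Boolean and monotone. arXiv:2204.00072.

\bibitem{BBC} S. Belinschi, H. Bercovici and M. Capitaine, On the outlying eigenvalues of a polynomial in large independent random matrices. arXiv:1703.08102.

\bibitem{BGN} F. Benaych-Georges and R. R. Nadakuditi, The eigenvalues and eigenvectors of finite, low rank perturbations of large random matrices. {\it Adv. Math.}, {\bf 227}, (2011), 494--521.

\bibitem{Bhatia} R. Bhatia, {\it Matrix Analysis}. Graduate Texts in Mathematics, {\bf 169}, Springer, 1997.

\bibitem{Boole} G. Boole, On the comparison of transcendents, with certain applications to the theory of definite integrals. {\it Philos. Trans. Roy. Soc. London}, {\bf 147}, (1857), 745--803.

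\bibitem{CDG} G. C\'ebron, A. Dahlqvist and F. Gabriel, Freeness of type B and conditional freeness for random matrices. arXiv:2205.01926.

\bibitem{CFHLS} B. Collins, K. Fujie, T. Hasebe, F. Leid and N. Sakuma, Fluctuations of eigenvalues of a polynomial on Haar unitary and finite rank matrices. arXiv:2309.15396.

\bibitem{CHS} B. Collins, T. Hasebe and N. Sakuma, Free probability for purely discrete eigenvalues of random matrices. {\it J. Math. Soc. Japan}, {\bf 70}, (2018), 1111--1150.

\bibitem{CLS} B. Collins, F. Leid and N. Sakuma, Matrix models for cyclic monotone and monotone independences. arXiv:2202.11666.

\bibitem{FH} K. Fujie and T. Hasebe, Free probability of type B prime. arXiv:2310.14582.

\bibitem{GJ} N. Gilliers and D. Jekel, Bigraph independence: a mixture of the five natural independences. arXiv:2601.15215.

\bibitem{Huang} J. Huang, Mesoscopic perturbations of large random matrices. arXiv:1412.4193.

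\bibitem{Len} R. Lenczewski, Limit distributions of random matrices. arXiv:1208.3586.

\bibitem{MM} E. Meckes and M. Meckes, Spectral measures of powers of random matrices. {\it Electron. Commun. Probab.}, {\bf 18}, (2013), no. 78.

\bibitem{Muraki} N. Muraki, Monotonic independence, monotonic central limit theorem and monotonic law of small numbers. {\it Infin. Dimens. Anal. Quantum Probab. Relat. Top.}, {\bf 4}, (2001), 39--58.

\bibitem{Shl} D. Shlyakhtenko, Free probability of type-B and asymptotics of finite-rank perturbations of random matrices. {\it Indiana Univ. Math. J.}, {\bf 67}, (2018), 971--991.

\end{thebibliography}
\end{document}
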